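# A SHORT PROOF OF THE POWER BOUND FOR ADAPTIVE TESTS OF LINEAR HYPOTHESES

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Baraud, Huet and Laurent on the power of their multiple Fisher test, with its original constants and in its full generality. The argument multiplies a Chernoff bound under the null hypothesis by a Chernoff bound under the alternative, the two parameters being matched so that the residual degrees of freedom cancel. It needs neither a sharp estimate of Fisher's quantiles nor deviation inequalities for noncentral $\chi^2$ variables. It also yields a stronger result, in which the coefficients do not depend on the prescribed power.

*Key words and phrases.* Adaptive test, linear hypothesis, Fisher test, nonasymptotic power, Chernoff bound.

## 1. Introduction.

Suppose that one observes

$$Y=f+\sigma\varepsilon, \tag{1}$$

where $\varepsilon$ is a standard Gaussian vector of $\mathbb R^n$ and both $f\in\mathbb R^n$ and $\sigma>0$ are unknown. To decide whether $f$ lies in a given linear space $V$, Baraud, Huet and Laurent (2003), hereafter BHL, combine Fisher tests directed toward several subspaces of $V^\perp$. Their main theorem describes, for every $n$, an explicit set of vectors on which the power is at least $1-\beta$. All their rates of testing are deduced from it. Our purpose is to prove this theorem more simply.

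The original proof has three parts. The numerator and the denominator of a Fisher statistic are first controlled separately, by the two deviation inequalities of Birgé (2001) for noncentral $\chi^2$ variables. The critical value is then bounded by Lemma 1 of BHL. That lemma inverts an optimized Chernoff bound through a differential inequality, which is reduced in turn to the positivity of a cubic polynomial. Finally, the three estimates are combined and expanded until their leading terms cancel. The critical value must be known accurately because this cancellation comes last.

The theorem has since served in other problems. Verzelen and Villers (2010) established an analogue for Gaussian random designs, and Rohart (2012) applied it, with the same constants, to variable selection. The central Fisher distribution has also been studied in the equivalent form of the beta distribution; see Dümbgen (1998), Skorski (2023) and Henzi and Dümbgen (2023). These tail inequalities bear on the critical value, that is, on the second of the three parts above. We know of no proof of the theorem itself other than the original one.

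Our proof performs the cancellation first. We bound the *product* of the two error probabilities of a Fisher test while leaving its critical value unspecified. A rough bound on that value then suffices, and we read it off an inequality already used, at one explicit value of the parameter. The only probabilistic tools are Markov's inequality and a Gaussian integral.

Several ingredients are borrowed. Bounding both errors of a test by Laplace transforms goes back to Chernoff (1952), and the Laplace transform of the noncentral $\chi^2$ distribution also underlies Birgé's inequalities. The reduction to a single Fisher test is that of BHL, and our inequality (5) is their inequality (32) in another parametrization. Our contribution is the matching of (5) with (6), and the argument that follows from it.

Section 2 recalls the test and Section 3 states the results. The proofs occupy Sections 4 and 5.

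We keep the notation of BHL. The distribution of $Y$ is $\mathbb P_f$, with expectation $\mathbb E_f$. We write $\|s\|_n^2=n^{-1}\sum_i s_i^2$, $d_n$ for the associated distance, and $\Pi_W$ for the orthogonal projector onto a subspace $W$. The $1-u$ quantile of the Fisher distribution with $D$ and $N$ degrees of freedom is $\bar F^{-1}_{D,N}(u)$.

## 2. The testing procedure.

Let $d=\dim V$ and suppose that $n\ge d+2$. Take a finite family $\{S_m,\ m\in\mathcal M\}$ of subspaces of $V^\perp$ whose dimensions $D_m$ lie between $1$ and $n-d-1$. Put

$$\Pi_m=\Pi_{S_m},\qquad V_m=V\oplus S_m,\qquad N_m=n-d-D_m.$$

Given numbers $\alpha_m\in\,]0,1[$, define

$$T_m=\frac{N_m\|\Pi_mY\|_n^2}{D_m\|Y-\Pi_{V_m}Y\|_n^2}-\bar F^{-1}_{D_m,N_m}(\alpha_m),\qquad T_\alpha=\max_{m\in\mathcal M}T_m. \tag{2}$$

The hypothesis $f\in V$ is rejected if $T_\alpha>0$. BHL give two ways of choosing the $\alpha_m$'s so that the overall level is $\alpha$. This choice plays no role below: the results hold for arbitrary numbers $\alpha_m\in\,]0,1[$.

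## 3. The power of the test.

Fix $\beta\in\,]0,1[$. The constants of BHL are built from $L_m=\log(1/\alpha_m)$, $L=\log(2/\beta)$ and $k_m=2\exp(4L_m/N_m)$ as follows:

$$K_m(u)=1+2\sqrt{\frac u{N_m}}+2k_m\frac u{N_m},$$

$$\Lambda_1(m)=2.5\big(1+K_m(L_m)\vee k_m\big)\frac{D_m+L_m}{N_m},$$

$$\Lambda_2(m)=2.5\sqrt{1+K_m^2(L)}\left(1+\sqrt{\frac{D_m}{N_m}}\right),$$

$$\Lambda_3(m)=2.5\left[\frac{k_mK_m(L)}2\vee5\right]\left(1+2\frac{D_m}{N_m}\right).$$

The second assertion of their theorem uses the condition

$(\mathrm H_{\mathcal M})$  $\alpha_m\ge\exp(-N_m/10)$ and $\beta\ge2\exp(-N_m/21)$ for every $m\in\mathcal M$.

**THEOREM 1** [Baraud, Huet and Laurent (2003)]. *Let $n\ge d+2$ and set*

$$\Delta(f,m)=[1+\Lambda_1(m)]\,d_n^2(\Pi_{V^\perp}f,S_m)+\left[\Lambda_2(m)\sqrt{D_m\log\frac2{\alpha_m\beta}}+\Lambda_3(m)\log\frac2{\alpha_m\beta}\right]\frac{\sigma^2}n.$$

*Every $f\in\mathbb R^n$ with $d_n^2(f,V)\ge\inf_{m\in\mathcal M}\Delta(f,m)$ satisfies $\mathbb P_f(T_\alpha>0)\ge1-\beta$. If $(\mathrm H_{\mathcal M})$ holds, then in addition*

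$$\Lambda_1(m)\le10\,\frac{D_m+L_m}{N_m},\qquad \Lambda_2(m)\le5\left(1+\sqrt{\frac{D_m}{N_m}}\right),\qquad \Lambda_3(m)\le12.5\left(1+2\frac{D_m}{N_m}\right).$$

We obtain Theorem 1 from a stronger statement about a single Fisher test.

**PROPOSITION 1.** *Fix $m\in\mathcal M$ and put*

$$r=\frac{D_m}{N_m},\qquad \gamma=\exp\left(\frac{2L_m}{N_m}\right),\qquad y=\log\frac1{\alpha_m\beta}.$$

*Then $\mathbb P_f(T_m>0)\ge1-\beta$ whenever*

$$\begin{aligned}
\|\Pi_mf\|_n^2\ge{}&(4\gamma^2+2\gamma)\frac{D_m+L_m}{N_m}\,\|f-\Pi_{V_m}f\|_n^2\\
&+\Big[2\sqrt{(2+3r)D_my}+(4\gamma+3)(1+2r)y\Big]\frac{\sigma^2}n.
\end{aligned}\tag{3}$$

COMMENT. In (3), $\beta$ enters only through $y$. As $\beta\to0$ with everything else fixed, the noise term in (3) is therefore of order $\log(1/\beta)$, whereas that of $\Delta(f,m)$ is of order $\log^2(1/\beta)$. For the same reason, the restriction on $\beta$ in $(\mathrm H_{\mathcal M})$ is not needed to obtain numerical constants. The condition $\alpha_m\ge\exp(-N_m/10)$ alone gives $\gamma<5/4$, so that $4\gamma^2+2\gamma<9$ and $4\gamma+3<8$.

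## 4. Proof of Theorem 1.

Since $\mathcal M$ is finite, there is an $m$ with $d_n^2(f,V)\ge\Delta(f,m)$. By orthogonality,

$$d_n^2(\Pi_{V^\perp}f,S_m)=\|f-\Pi_{V_m}f\|_n^2=d_n^2(f,V)-\|\Pi_mf\|_n^2.$$

With the notation of Proposition 1, it follows that

$$\|\Pi_mf\|_n^2\ge\Lambda_1(m)\|f-\Pi_{V_m}f\|_n^2+\Big[\Lambda_2(m)\sqrt{D_my}+\Lambda_3(m)y\Big]\frac{\sigma^2}n.$$

This implies (3), because $k_m=2\gamma^2$ and $K_m(L)\ge1$ give

$$\begin{aligned}
4\gamma^2+2\gamma&\le1+5\gamma^2\le2.5(1+k_m),\\
2\sqrt{2+3r}&\le2.5\sqrt{2(1+r)}\le\Lambda_2(m),\\
4\gamma+3&\le\gamma^2+7\le2.4(\gamma^2\vee5)\le2.5\big[(k_mK_m(L)/2)\vee5\big].
\end{aligned}$$

As $T_\alpha\ge T_m$, Proposition 1 proves the first assertion.

Under $(\mathrm H_{\mathcal M})$ we have $L_m/N_m\le1/10$ and $L/N_m\le1/21$, hence

$$k_m\le2e^{2/5}<3,\qquad K_m(L_m)\le1+\frac2{\sqrt{10}}+\frac35<3,\qquad K_m(L)\le1+\frac2{\sqrt{21}}+\frac27<\sqrt3.$$

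Substituting these bounds in the definitions of the $\Lambda_i(m)$'s gives the second assertion. $\square$

## 5. Proof of Proposition 1.

Write $D=D_m$ and $N=N_m$. The variables

$$X=\frac n{\sigma^2}\|\Pi_mY\|_n^2,\qquad Z=\frac n{\sigma^2}\|Y-\Pi_{V_m}Y\|_n^2$$

are independent $\chi^2$ variables with $D$ and $N$ degrees of freedom and noncentrality parameters

$$a=\frac n{\sigma^2}\|\Pi_mf\|_n^2,\qquad b=\frac n{\sigma^2}\|f-\Pi_{V_m}f\|_n^2.$$

Completing the square in each Gaussian coordinate gives, for $s<1$,

$$\mathbb E_f\,e^{sX/2}=(1-s)^{-D/2}\exp\left(\frac{as}{2(1-s)}\right), \tag{4}$$

and the same formula holds for $Z$ with $(N,b)$ in place of $(D,a)$.

Set $c=r\bar F^{-1}_{D,N}(\alpha_m)>0$ and $p=1+c$. Almost surely, $T_m>0$ if and only if $X>cZ$. This event has probability exactly $\alpha_m$ when $f=0$. We must show that $\mathbb P_f(X\le cZ)\le\beta$ under (3).

*Step 1. We have $\mathbb P_f(X\le cZ)\le\beta$ as soon as, for some $\lambda>1$,*

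$$a\ge\Big(1+\frac p\lambda\Big)cb+\frac{Dp}{\lambda-1}+2(\lambda+p)y. \tag{$*$}$$

By Markov's inequality and (4),

$$\alpha_m\le\mathbb E_0\exp\left(\frac{X-cZ}{2\lambda}\right)=\left(\frac\lambda{\lambda-1}\right)^{D/2}\left(\frac\lambda{\lambda+c}\right)^{N/2} \tag{5}$$

and

$$\begin{aligned}
\mathbb P_f(X\le cZ)&\le\mathbb E_f\exp\left(\frac{cZ-X}{2(\lambda+c)}\right)\\
&=\left(\frac{\lambda+c}{\lambda+p}\right)^{D/2}\left(\frac{\lambda+c}\lambda\right)^{N/2}\exp\left(\frac{cb}{2\lambda}-\frac a{2(\lambda+p)}\right).
\end{aligned}\tag{6}$$

Multiply (5) by (6). The factors with exponent $N/2$ cancel, and those with exponent $D/2$ combine through

$$\frac{\lambda(\lambda+c)}{(\lambda-1)(\lambda+p)}=1+\frac p{(\lambda-1)(\lambda+p)}.$$

Since $1+u\le e^u$, we obtain

$$\alpha_m\,\mathbb P_f(X\le cZ)\le\exp\left(\frac1{2(\lambda+p)}\left[\Big(1+\frac p\lambda\Big)cb+\frac{Dp}{\lambda-1}-a\right]\right).$$

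Under $(*)$ the right-hand side is at most $e^{-y}=\alpha_m\beta$, which proves the claim.

*Step 2. With $g=1+3r/2$, we have*

$$p\le(2\gamma-1)g. \tag{7}$$

The function $\psi(z)=\log[(1+z)/(1-z)]$ is convex on $[0,1[$ and vanishes at $0$, so

$$(1+r)\log\Big(1+\frac1g\Big)=(1+r)\,\psi\Big(\frac1{3(1+r)}\Big)\le\psi\Big(\frac13\Big)=\log2.$$

Now take $\lambda=1+g$ in (5) and raise both sides to the power $2/N$. As $\alpha_m^{2/N}=1/\gamma$, the result can be written as

$$1+\frac pg\le\gamma\Big(1+\frac1g\Big)^{1+r}.$$

The right-hand side is at most $2\gamma$, and (7) follows.

*Step 3. Under* (3), *condition $(*)$ holds for $\lambda=2g+\sqrt{gD/(2y)}$.*

We bound the three terms of $(*)$ by means of (7) and

$$\gamma-1=(\gamma+1)\tanh(L_m/N)\le(\gamma+1)L_m/N.$$

For the first term, $1+p/\lambda\le\gamma+1/2$ and $c\le3\gamma r+2(\gamma-1)\le4\gamma(D+L_m)/N$. Hence

$$\Big(1+\frac p\lambda\Big)cb\le(4\gamma^2+2\gamma)\frac{D+L_m}N\,b. \tag{8}$$

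For the second, note that $\lambda-1$ exceeds both $\sqrt{gD/(2y)}$ and $g$, and that $L_m\le y$. Hence

$$\frac{Dp}{\lambda-1}\le\frac{Dg}{\lambda-1}+2(\gamma-1)\frac{Dg}{\lambda-1}\le\sqrt{2gDy}+2(\gamma+1)ry. \tag{9}$$

For the third,

$$2(\lambda+p)y\le\sqrt{2gDy}+(4\gamma+2)gy. \tag{10}$$

Finally, $2g=2+3r$ and

$$2(\gamma+1)r+(4\gamma+2)g=4\gamma+2+(8\gamma+5)r\le(4\gamma+3)(1+2r).$$

The sum of (8), (9) and (10) is thus at most $n/\sigma^2$ times the right-hand side of (3), and therefore at most $a$. By Step 1, the proposition is proved. $\square$
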